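# Integer up- and downgrading of the 1-center is as hard as Hopcroft's problem, even on a path

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the up- and downgrading 1-center problems a budget is spent on lowering or raising vertex weights, so that the optimal 1-center value becomes as small or as large as possible. Gassner solved upgrading (given the distance matrix) and downgrading (on trees) with $O(n^2)$ operations. We ask whether the exponent 2 can be lowered.

Suppose that weights are changed in whole units. We prove that downgrading on paths, and likewise on trees, has one exponent below 2 for all polynomially bounded data if and only if Hopcroft's incidence problem has one for all such data in all constant dimensions. Upgrading is equivalent in the same sense to finding a point of maximum weighted incidence. Under the Orthogonal Vectors Hypothesis, the exponent 2 is therefore optimal for both integer problems on a path.

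For continuous changes we solve upgrading on trees with a near-linear expected number of arithmetic operations. Under the same hypothesis, it needs nearly quadratic time on sparse graphs.

**Keywords:** location problem, vertex center, upgrading, downgrading, conditional lower bound, Hopcroft's problem, path, tree.

## 1 Introduction

A weighted 1-center of a tree can be found in linear time [8]. Gassner [6] studied what happens if the weights may be changed under a budget before the center is chosen. Her upgrading algorithm spends linear time on each vertex, and her downgrading algorithm for trees spends linear time on each edge. One would expect that these subproblems can share work, at least on a path, where all distances are differences of $n$ coordinates.

Vertex weights often count customers or shipments, and then they can only change by integers. The same is true, after scaling, whenever a modification has to be stated with a fixed number of decimal places. Gassner's approach covers this case at the price of a logarithmic factor. We show that here a polynomial improvement, even on a path, would also speed up point-hyperplane incidence problems in every constant dimension. The reason is that the rounding errors of quotients $L/d(v,x)$ can encode inner products. We also prove the converse, so these incidence problems are the only obstacle.

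### 1.1 Related problems

Gassner [6] treats continuous modifications. Later work considers other models, for example variable edge lengths (Sepasian [11]). We know of no earlier quadratic lower bound for changing vertex weights on a path or tree. Upgrading with budget zero includes computing the radius. Abboud, Vassilevska Williams and Wang [1] showed that this needs nearly quadratic time on sparse graphs under their Hitting Set Conjecture. That conjecture implies the hypothesis used here, and the converse is not known.

Hopcroft's problem asks whether one of some given points lies on one of some given hyperplanes. Conditional quadratic lower bounds in successively lower dimensions are due to Williams [14], Chen [4], and Saha, Xu and Ye [10].

Several of our tools are known. Packing vectors into integers is Kronecker substitution. The replacement of inequalities by equations follows Vassilevska Williams and Williams [12] and Hansen and Podolskii [7]. The block argument in Section 5 comes from [13], and the tree partition is of the kind used by Frederickson [5]. Section 6 adapts Cabello's use of rational functions for sums of reciprocal distances [3] and the layered graphs of [1, 9].

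### 1.2 Organization and contribution of this paper

An instance consists of a connected graph $G=(V,E)$ with $n\ge2$ vertices, positive lengths $\ell_e$, weights $w_v$ and cost coefficients $c_v$, nonnegative bounds $u_v$, and a budget $B\ge 0$. All data are integers. For upgrading we assume $u_v\le w_v$. A modification $\delta$ is feasible if $0\le\delta_v\le u_v$ for all $v$ and $\sum_v c_v\delta_v\le B$. Put

$$z(w)=\min_{x\in V}\max_{v\in V}w_v\,d(v,x).$$

Up1Center minimizes $z(w-\delta)$ and Down1Center maximizes $z(w+\delta)$ over all feasible $\delta$. With the additional requirement $\delta\in\mathbb Z^V$ we call the problems **IntUp** and **IntDown**.

An instance of **Hop** consists of vectors $a_1,\dots,a_p,y_1,\dots,y_q\in\mathbb Z^D$, where $p,q\ge1$. Its size is $N=p+q$. The question is whether $\langle a_i,y_j\rangle=0$ for some $i,j$. In **MaxHop** we are also given positive integers $\omega_1,\dots,\omega_p$ and $\nu$, and ask whether some $j$ satisfies

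$$I(j):=\sum_{i:\ \langle a_i,y_j\rangle=0}\omega_i\ \ge\ \nu .$$

Hop is the case in which $\nu$ and all $\omega_i$ equal 1.

Section 2 gives the quadratic algorithms and our encoding of inner products. Section 3 reduces MaxHop to IntUp on a path, and Section 4 reduces Hop to IntDown on a path. Section 5 gives the reverse reductions for all trees. Together they prove the main result, Theorem 5.3, which consists of two equivalences and needs no hypothesis. Its consequence under the Orthogonal Vectors Hypothesis is Corollary 5.4.

These results concern integer modifications. Section 6 treats the continuous problem Up1Center, with an algorithm for trees and a conditional lower bound for sparse graphs.

### 1.3 Notation

The number of edges is $m$, and $U$ is the largest number in the input. If $(i,j)$ is an edge of a tree, then $T_i(i,j)$ is the side of that edge containing $i$. We write $t^+=\max\{t,0\}$. We describe a path by distinct integer coordinates for its vertices, so that distances are differences of coordinates.

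Except in Subsection 6.1, time is measured on a RAM with words of logarithmic length. An instance of size $n$ is *$C$-bounded* if all its numbers have absolute value at most $n^C$ and, for Hop and MaxHop, $D\le C$. A problem is **subquadratic** if there are $\varepsilon>0$, a computable function $F$ and an algorithm that solves $C$-bounded instances in time $F(C)\,n^{2-\varepsilon}$ for every $C$. Thus the exponent must not depend on $C$. Any running time $n^{2-\varepsilon}(\log nU)^{O(1)}$ qualifies.

## 2 Thresholds, incidences and rounded quotients

We first express the two integer problems for a fixed integer target $L$. For $L\ge0$, the cost of achieving $(w_v-\delta_v)d\le L$ is

$$f_v^-(d)=\begin{cases}0&\text{if }w_vd\le L,\\ B+1&\text{if }(w_v-u_v)d>L,\\ c_v\,(w_v-\lfloor L/d\rfloor)&\text{otherwise.}\end{cases}$$

Here $B+1$ stands for "impossible". For $L\ge1$, the cost of achieving $(w_v+\delta_v)d\ge L$ is

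$$f_v^+(d)=\begin{cases}0&\text{if }w_vd\ge L,\\ B+1&\text{if }(w_v+u_v)d<L,\\ c_v\,(\lceil L/d\rceil-w_v)&\text{otherwise.}\end{cases}$$

As in [6], a vertex *anti-dominates* $x$ if its weighted distance to $x$ is at least $L$.

**Lemma 2.1.** *The optimum of IntUp is at most $L$ if and only if some vertex $x$ satisfies*

$$\beta(x):=\sum_{v\in V}f_v^-(d(v,x))\le B. \tag{1}$$

*On a tree, the optimum of IntDown is at least $L$ if and only if some edge $(i,j)$ satisfies*

$$\min_{s\in T_i(i,j)}f_s^+(d(s,j))+\min_{t\in T_j(i,j)}f_t^+(d(t,i))\le B. \tag{2}$$

*Proof.* Once the center $x$ is fixed, each weight can be lowered by the least sufficient amount. This gives (1).

By [6, Theorem 2.5], the 1-center value of a tree with positive weights is the maximum of $\min\{w_sd(s,j),w_td(t,i)\}$ over all edges $(i,j)$ and all $s\in T_i(i,j)$, $t\in T_j(i,j)$. Apply this to $w+\delta$. Since $s\ne t$, the two costs add, which gives (2). □

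Both optima are integers in $[0,2nU^2]$. Binary search therefore solves IntUp, given the distance matrix, and IntDown on trees with $O(n^2\log(nU))$ arithmetic operations.

The **Orthogonal Vectors Hypothesis (OVH)** states that for every $\varepsilon>0$ there is a constant $c$ such that Hop for 0/1-vectors of dimension $c\log N$ cannot be solved in $O(N^{2-\varepsilon})$ time.

**Theorem 2.2** (Saha, Xu and Ye [10, Theorem 4.7]). *Assume OVH. Let $\varepsilon>0$, and let $D(N)\to\infty$ be computable in time $N^{o(1)}$. Then Hop in dimension at most $D(N)$, with entries of $O(\log N)$ bits, cannot be solved in $O(N^{2-\varepsilon})$ time.*

In particular, Hop is not subquadratic under OVH. Otherwise we could let $D(N)$ grow so slowly that $F(D(N))=O(\log N)$.

For the rest of this section, and in Sections 3 and 4, we fix vectors $a_i,y_j$. We may assume $D\ge2$. Let $W\ge1$ be an integer bounding the absolute values of their entries, and set

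$$\gamma=20D^2W^2,\qquad R=\gamma^D,\qquad H=\gamma^{D-1}/20,\qquad Z=(N+1)R .$$

Then $H$ is a positive integer and $R\ge1600H$. Define integers $\alpha_i\in[iR,(i+1)R)$ and $\eta_j\in[jR,(j+1)R)$ by

$$\alpha_i\equiv\sum_{k=1}^Da_{ik}\gamma^{D-k},\qquad \eta_j\equiv\sum_{l=1}^Dy_{jl}\gamma^{l-1}\pmod R .$$

Both sequences increase strictly and lie in $[R,Z)$. Let $\|t\|$ be the distance from $t$ to the nearest multiple of $R$.

**Lemma 2.3.** *If $\langle a_i,y_j\rangle=0$, then $\|\alpha_i\eta_j\|\le H$. Otherwise $\|\alpha_i\eta_j\|\ge19H$.*

*Proof.* Modulo $R$, the product is the sum of the terms $a_{ik}y_{jl}\gamma^{D-1+l-k}$. The terms with $l>k$ are multiples of $R$. Those with $l=k$ add up to $20H\langle a_i,y_j\rangle$. Those with $l<k$ add up to a number $e$ with $|e|\le D^2W^2\gamma^{D-2}=H$. Since

$$|20H\langle a_i,y_j\rangle+e|\le21HDW^2\le R/2,$$

the left-hand side equals $\|\alpha_i\eta_j\|$. □

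Next we make these products appear in the second-order term of a reciprocal distance. Set

$$S=2RZ^2,\qquad X=2SZ,\qquad \sigma=X^3,\qquad M=2SR\sigma,$$

$$M_i=M-S\alpha_i,\qquad K_i=\sigma M+\sigma S\alpha_i+Z^2\alpha_i^2 .$$

For $\theta\in\{2H,-2H\}$ let $L_\theta=\sigma M^2+\theta M/R$. This is an even positive integer.

**Lemma 2.4.** *For every integer $\eta$ with $|\eta|\le Z$ we have $M_i-\eta\ge M-X$ and*

$$\left\lfloor\frac{L_\theta}{M_i-\eta}\right\rfloor=K_i+\sigma\eta+\left\lfloor\frac{\alpha_i\eta+\theta}{R}\right\rfloor .$$

*Moreover, $L_\theta/(M_i-\eta)$ is not an integer.*

*Proof.* Put $t=S\alpha_i+\eta$. Then $M_i-\eta=M-t$ and $SR/2\le t\le X$. Division gives the identity

$$\frac{L_\theta}{M-t}=\sigma(M+t)+\frac{t^2}{2SR}+\frac\theta R+\frac{t}{R(M-t)}\Big(\frac{t^2}{2S}+\theta\Big).$$

Since $t^2/(2SR)=Z^2\alpha_i^2+\alpha_i\eta/R+\eta^2/(2SR)$, this equals

$$K_i+\sigma\eta+\frac{\alpha_i\eta+\theta}R+\xi,\qquad\text{where}\quad \xi=\frac{\eta^2}{2SR}+\frac{t}{R(M-t)}\Big(\frac{t^2}{2S}+\theta\Big).$$

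The first summand of $\xi$ lies in $[0,1/(4R^2)]$. We have $t^2/(2S)\ge SR^2/8>|\theta|$, so the last bracket lies in $(0,t^2]$. As $M-t\ge M/2$, the second summand is positive and at most $2X^3/(RM)=1/(SR^2)$. Hence $0<\xi<1/R$. The remaining terms are multiples of $1/R$, and both claims about the quotient follow. □

## 3 Upgrading the 1-center of a path by integer modifications

Consider an instance of MaxHop. We may assume $\nu\le\sum_i\omega_i$. Each $y_j$ will be a possible center. Each $a_i$ will be represented by two distant vertices on opposite sides. The linear terms in their costs cancel, and only the rounding error remains.

Put $L=L_{2H}$. The path has

- *inner* vertices at $\eta_1,\dots,\eta_q$, with cost coefficient 1;
- *outer* vertices at $M_i$ and $-M_i$, with cost coefficient $\omega_i$, for $i=1,\dots,p$.

Every weight and every bound equals $w=\lceil L/(M-X)\rceil$. The budget is

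$$B=B_0-\nu,\qquad\text{where}\quad B_0=\sum_i\omega_i(2w-2K_i+1).$$

Lemma 2.4 with $\eta=0$ gives $K_i\le w$, so $B\ge0$. We evaluate (1) for both kinds of center.

*Case 1: the center is $\eta_j$.* The inner vertices cost nothing, because $wZ\le L$. Every outer vertex has distance $d\ge M-X$, so $\lfloor L/d\rfloor\le w$. Apply Lemma 2.4 with $\eta=\pm\eta_j$. The two vertices $\pm M_i$ together cost $\omega_i(2w-2K_i-\varphi(\alpha_i\eta_j))$, where

$$\varphi(t)=\Big\lfloor\frac{2H+t}R\Big\rfloor+\Big\lfloor\frac{2H-t}R\Big\rfloor .$$

The function $\varphi$ is even and has period $R$. On $[0,R/2]$ it is $0$ for $t\le2H$ and $-1$ otherwise. By Lemma 2.3, $\varphi(\alpha_i\eta_j)$ is $0$ for an orthogonal pair and $-1$ for any other pair. Therefore

$$\beta(\eta_j)=B_0-I(j).$$

*Case 2: the center $x$ is outer.* The $p$ outer vertices on the opposite side have distance at least $2(M-X)$. Each of them must lose at least half its weight, so $\beta(x)\ge\frac w2\sum_i\omega_i$. From $X\le M/100$ and $K_i\ge L/M$ we get $w\le1.02K_i+1$. Hence

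$$2w-2K_i+1\le0.04K_i+3<K_i/2\le w/2,$$

and $\beta(x)>B_0>B$.

Thus the optimum is at most $L$ if and only if $I(j)\ge\nu$ for some $j$. We have proved the following.

**Theorem 3.1.** *MaxHop reduces, with $O(ND)$ arithmetic operations, to one instance of IntUp on a path with $2p+q$ vertices. All numbers involved have $O(D\log(DW)+\log N+\log\max_i\omega_i)$ bits. All weights are equal, and $u_v=w_v$. For an instance of Hop, all cost coefficients are 1.*

## 4 Downgrading the 1-center of a path by integer modifications

Condition (2) chooses one vertex on each side independently, so we can no longer use mirror pairs. Instead we choose cost coefficients that give all vertices on the right almost the same slope. The vertices on the left then compensate for this slope.

Consider an instance of Hop. Put $L=L_{-2H}$, $\eta_{q+1}=Z$ and

$$B=\sigma^2R\eta_q+2H\sigma+1,\qquad \tau_j=B-\sigma^2R\eta_j-2H\sigma\quad(1\le j\le q).$$

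Then $\tau_1>\dots>\tau_q=1$. The path consists of three groups of vertices, listed from left to right.

| vertex | coordinate | weight | bound | cost coefficient |
|---|---|---|---|---|
| $t_j$, $1\le j\le q$ | $\eta_{j+1}-L/2$ | $1$ | $1$ | $\tau_j$ |
| inner, $1\le j\le q+1$ | $\eta_j$ | $1$ | $0$ | $1$ |
| $s_i$, $1\le i\le p$ | $M_i$ | $K_i$ | $L$ | $\sigma R-\alpha_i$ |

The path is shorter than $L/2+M<L$. Hence a vertex of weight 1 anti-dominates nothing. If $t_j$ is raised to weight 2, it anti-dominates exactly the vertices with coordinate at least $\eta_{j+1}$.

**Lemma 4.1.** *For $j\le q$, the cost of making $s_i$ anti-dominate $\eta_j$ is at most $B-\tau_j$ if and only if $\langle a_i,y_j\rangle=0$. The cost of making $s_i$ anti-dominate $\eta_{q+1}$ exceeds $B$.*

*Proof.* Let $\eta$ be an inner vertex. By Lemma 2.4, the required increase is

$$\delta=\sigma\eta+\Big\lfloor\frac{\alpha_i\eta-2H}R\Big\rfloor+1 .$$

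It is positive and within the bound. We can write $R\delta=(\sigma R+\alpha_i)\eta+\rho$ with

$$\rho\equiv-\alpha_i\eta\pmod R,\qquad -2H<\rho\le R-2H .$$

The cost is

$$(\sigma R-\alpha_i)\delta=\sigma^2R\eta+\sigma\rho-\frac{\alpha_i^2\eta+\alpha_i\rho}R .$$

The last fraction has absolute value at most $2Z^3/R<\sigma$.

Let $\eta=\eta_j$ with $j\le q$. By Lemma 2.3 and the range of $\rho$, we have $|\rho|\le H$ for an orthogonal pair and $\rho\ge19H$ otherwise. So the cost is at most $\sigma^2R\eta_j+2H\sigma=B-\tau_j$ exactly in the first case.

For $\eta=Z\ge\eta_q+1$, the cost exceeds $\sigma^2R(\eta_q+1)-(2H+1)\sigma>B$. □

Now we test (2) on every edge.

1. *The right endpoint has coordinate at most $\eta_1$.* No vertex on the left side can anti-dominate it, so (2) fails.
2. *The left endpoint has coordinate at least $\eta_{q+1}$.* The right side contains only vertices $s_i$. If one of them anti-dominates the left endpoint, it also anti-dominates $\eta_{q+1}$. By Lemma 4.1, (2) fails.
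3. *The edge is $(\eta_j,\eta_{j+1})$.* On the left, exactly $t_1,\dots,t_j$ can be made to anti-dominate $\eta_{j+1}$. The cheapest choice costs $\tau_j$. By Lemma 4.1, the remaining budget suffices on the right if and only if some $a_i$ is orthogonal to $y_j$.

So the optimum is at least $L$ if and only if an orthogonal pair exists.

**Theorem 4.2.** *Hop reduces, with $O(ND)$ arithmetic operations, to one instance of IntDown on a path with $p+2q+1$ vertices. All numbers involved have $O(D\log(DW)+\log N)$ bits.*

## 5 Reducing the problems on trees to incidence problems

Consider a $C$-bounded instance on a tree. Fix a rational $\mu>0$ and put $g=\lceil n^\mu\rceil\ge2$. In this section, constants may depend computably on $C$ and $\mu$. In particular $\log n=O(g)$. An integer or integer vector is *short* if its entries have absolute value $n^{O(1)}$.

A *digit vector* is a vector $y\in\{0,\dots,g-1\}^D$ with $y_1=1$, where $D$ is a constant. Affine functions of $y$ can be written as linear ones. Two equations with short coefficients can be merged into one: if $Q$ exceeds every possible value of $|\langle a,y\rangle|$, then

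$$\langle a,y\rangle=\langle a',y\rangle=0\iff\langle a+Qa',y\rangle=0. \tag{3}$$

**Lemma 5.1.** *The digit vectors that satisfy a system of at most eight linear inequalities with short coefficients form a disjoint union of $O(g^{24})$ sets $\{y:\langle a,y\rangle=0\}$ with short $a$. These vectors $a$ can be listed in $O(g^{24})$ time.*

*Proof.* Consider one inequality $\langle a,y\rangle\ge0$. Let $\psi_k=\langle\lfloor a/2^k\rfloor,y\rangle$, with rounding in each coordinate. Then $0\le\psi_k-2\psi_{k+1}\le Dg$. Hence the indices $k$ with $\psi_k\ge0$ form an initial segment. For some $K=O(\log n)$, all entries of $\lfloor a/2^K\rfloor$ are $0$ or $-1$, so $\psi_K\le0$.

It follows that $\psi_0\ge0$ is the disjoint union of the event $\psi_K=0$ and the events $\psi_k\ge0>\psi_{k+1}$ for $k<K$. In an event of the second kind, both values lie in $[-Dg,Dg]$. Listing them splits the inequality into $O(g^2\log n)=O(g^3)$ disjoint cases, each given by at most two equations. Now take all combinations of cases for the given inequalities and apply (3). □

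**Lemma 5.2.** *Fix a short target $L$. Let $f_v=f_v^-$ for all $v$, or $f_v=f_v^+$ for all $v$. In $O(ng^{28})$ time we can compute a digit vector $y(x)$ for each vertex $x$, and a list of $O(g^{28})$ pairs $(a,\lambda)$ of short vectors for each vertex $v$, with the following property. For all $v$ and $x$, exactly one pair in the list of $v$ has $\langle a,y(x)\rangle=0$, and for this pair*

$$f_v(d(v,x))=\langle\lambda,y(x)\rangle .$$

*Proof.* *Step 1: a partition of constant depth.* Add at most $n$ auxiliary vertices and edges of length zero, so that all degrees are at most 3.

A rooted subtree with $n'\ge2$ vertices is split as follows. Going upwards, mark a vertex and cut off its remaining subtree whenever that subtree has more than $n'/g$ vertices. This marks at most $g$ vertices. Then mark all their lowest common ancestors, which at most doubles the number. The *parts* are the single marked vertices and the components formed by the unmarked ones.

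There are $O(g)$ parts, each with at most $\max\{1,n'/g\}$ vertices. Each part has at most two *ports*, that is, vertices with a neighbor in another part of this split. Indeed, an unmarked component has at most one marked neighbor above it and at most one below it. Split the parts recursively until they are single vertices, and give all parts distinct positive numbers. The recursion has constant depth.

Choose a constant $J$ with $g^J>2L+1$. The vector $y(x)$ starts with 1. For each level it lists the base-$g$ digits of

- the number of the part containing $x$, and
- the powers $b,b^2,\dots,b^J$, for the distance $b$ from $x$ to each port of this part.

Unused positions are zero. The dimension is constant, and each listed number is a linear function of $y(x)$ with short coefficients.

Now fix $v$. The tree is the disjoint union of $\{v\}$ and the $O(g)$ siblings of the parts containing $v$. Membership of $x$ in one of these parts is a linear equation in $y(x)$. On $\{v\}$, the value $f_v(d(v,x))$ is constant. Any other of these parts is entered from $v$ through one fixed port. There we have $d:=d(v,x)=e+b$, where $e$ is fixed and $b$ is one of the listed distances. All required distances are found with $O(g)$ traversals per split.

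*Step 2: making the quotient linear.* On such a part, the three cases in the definition of $f_v$ are described by linear inequalities in $y(x)$. In the first two, $f_v$ is constant. In the third we have $d\ge1$, and $f_v$ is an affine function of $\lfloor L'/d\rfloor$. Here $L'=L$ for upgrading and $L'=L-1$ for downgrading.

Divide the range of $d$ into $O(g\log n)=O(g^2)$ integer intervals $[d_0,d_0+\lfloor d_0/g\rfloor]$. On one of them put $\zeta=1-d/d_0$, so that $|\zeta|\le1/g$, and let

$$\pi=\frac{L'+\frac12}{d_0}\sum_{k=0}^{J-1}\zeta^k=\frac{(L'+\frac12)(1-\zeta^J)}{d}.$$

By the choice of $J$, the last numerator lies strictly between $L'$ and $L'+1$. Hence $\lfloor\pi\rfloor=\lfloor L'/d\rfloor$.

With $Q=2d_0^J$, the quantity $Q\pi$ is a polynomial in $b$ of degree less than $J$ with short integer coefficients. So $Q\pi=\langle r,y(x)\rangle$ for a short vector $r$. Write $r=Qr'+r''$ with integer vectors $r',r''$ and all entries of $r''$ in $[0,Q)$. Then

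$$\lfloor L'/d\rfloor=\langle r',y(x)\rangle+\kappa,$$

where $\kappa\in\{0,\dots,Dg-1\}$ is determined by $\kappa Q\le\langle r'',y(x)\rangle\le(\kappa+1)Q-1$.

*Step 3: the list.* Fix the part and the case, and in the third case also the interval and $\kappa$. This divides the vertices $x$ into $O(g^4)$ classes. Each class is described by at most eight inequalities in $y(x)$, and on it $f_v(d(v,x))$ is one linear function $\langle\lambda,y(x)\rangle$. Apply Lemma 5.1 to each class. □

We use these lists to test (1) and (2) within the binary search for $L$. Suppose that the relevant incidence problem is subquadratic with exponent $2-\varepsilon$, where $\varepsilon\le1$ is rational.

*Upgrading.* Take every pair $(a,\lambda)$ in every list, every coordinate $k$ and every digit $r\in\{0,\dots,g-1\}$. Merge the equations $\langle a,y\rangle=0$ and $y_k=r$ by (3), and give the result the weight $\Omega-\lambda_kr$. Here $\Omega>B$ is a short integer that makes all weights positive.

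Each $y(x)$ satisfies exactly $nD$ of these equations, and their total weight is $nD\Omega-\beta(x)$. So (1) is one instance of MaxHop with $\nu=nD\Omega-B$. It has size $O(ng^{29})$, constant dimension and short numbers.

*Downgrading.* Number the vertices in preorder. Each side of an edge is then a union of at most two intervals. A *query* $(x,l,l',\tau)$ asks whether some $s\in[l,l']$ has $f_s^+(d(s,x))\le\tau$. By simultaneous binary search on $\tau$, all minima in (2) are found with $O(\log n)$ batches of $O(n)$ queries.

Represent a query by $y(x)$ followed by the digits of $l$, $l'$ and $\tau$. Its answer is yes if and only if, for some $s$ and some pair $(a,\lambda)$ in the list of $s$,

$$\langle a,y(x)\rangle=0,\qquad l\le s\le l',\qquad\langle\lambda,y(x)\rangle\le\tau .$$

These are five inequalities. By Lemma 5.1, a batch becomes a collection of $N=O(ng^{52})$ hyperplanes and query vectors. We must find all query vectors that lie on a hyperplane.

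Cut both lists into blocks of size $\lceil\sqrt N\rceil$ and run the algorithm for Hop on each pair of blocks. While it answers yes, locate an incident query vector by halving, record it and delete it permanently. There are $O(N)$ pairs of blocks and at most $N$ deletions, so $O(N\log N)$ calls suffice. We pad each call to full block size by repeating vectors, so that it is $O(1)$-bounded. A batch thus takes $O(N^{2-\varepsilon/2}\log N)$ time.

Finally choose $\mu=\varepsilon/500$, which does not depend on $C$. Both algorithms then run in $O(n^{2-\varepsilon/4})$ time. In the other direction, Theorems 3.1 and 4.2 turn $C$-bounded instances into $C'$-bounded paths with $O(N)$ vertices, where $C'$ is computable from $C$. This proves the main result.

**Theorem 5.3.**

*(a) IntUp on paths, IntUp on trees and MaxHop are either all subquadratic, or none of them is.*

*(b) IntDown on paths, IntDown on trees and Hop are either all subquadratic, or none of them is.*

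Theorems 2.2, 3.1 and 4.2 give the following consequence.

**Corollary 5.4.** *Under OVH, neither IntUp nor IntDown is subquadratic on paths. For IntUp this holds even with equal weights, unit cost coefficients and $u_v=w_v$.*

Theorem 2.2 is not needed to exclude running times $n^{2-\varepsilon}(\log nU)^{O(1)}$. By Theorems 3.1 and 4.2, such an algorithm would solve Hop for 0/1-vectors in time $(N^{2-\varepsilon}+N)(D\log N)^{O(1)}$. This is below $N^2$ by a polynomial factor even in dimension $N^{o(1)}$.

## 6 Upgrading the 1-center by continuous modifications

We return to Gassner's problem Up1Center. Let $h(x)$ be the best value attainable with center $x$. For one vertex it can be computed with $O(n)$ operations from the distances to $x$ [6, Section 3]. Put

$$\beta_x(L)=\sum_{v\ne x}c_v\Big(w_v-\frac L{d(v,x)}\Big)^+ .$$

Then $h(x)\le L$ if and only if $\beta_x(L)\le B$ and $(w_v-u_v)d(v,x)\le L$ for all $v$.

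### 6.1 A near-linear algorithm for trees

As in [6], we count arithmetic operations and comparisons here. The rational numbers involved may be long. We use the following result of Aronov and Katz [2], in the form of [3, Lemma 1]. A sum of $p$ rational functions of constant degree can be evaluated at $q$ points, none of them a pole of a summand, with $O((p+q)\log^2p\log\log p)$ operations.

We may assume $B>0$, since $B=0$ is equivalent to $B=1$ with all bounds zero. The function $\beta_x$ is continuous and decreases strictly while it is positive. Hence

$$h(x)<L\iff\beta_x(L)<B\ \text{ and no }v\text{ has }(w_v-u_v)d(v,x)\ge L. \tag{4}$$

For a given $L>0$ we test (4) for all $x$ together. Let $o$ be a centroid of the tree and let $b_v=d(v,o)$. For a vertex set $A$, we compute for every $x\in A$ the sum

$$\sum_{v\in A:\ L/w_v-b_v<b_x}c_v\Big(w_v-\frac L{b_v+b_x}\Big).$$

If $A$ is sorted by $L/w_v-b_v$, each sum runs over a prefix, which is a union of $O(\log n)$ dyadic blocks. Evaluate each block, as a rational function of $b_x$, at all points that use it. All denominators that occur are positive. This takes $O(|A|\log^4n)$ operations. Sorting also gives, for every $x\in A$, the number of $v\in A$ with $(w_v-u_v)(b_v+b_x)\ge L$.

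Do this for the whole tree, and subtract the results for the components left after deleting $o$. What remains are the contributions of the pairs whose path contains $o$, and for these $d(v,x)=b_v+b_x$. Recursion on the components supplies the other pairs. One test thus needs $O(n\log^5n)$ operations.

Start at any vertex $x$. While $h(x)>0$ and some vertex has a smaller value of $h$, move to a uniformly random such vertex. Each move at least halves the number of better vertices with probability at least $1/2$. So the expected number of tests is $O(\log n)$.

**Theorem 6.1.** *Up1Center on a tree can be solved exactly with an expected number of $O(n\log^6n)$ arithmetic operations and comparisons.*

### 6.2 A lower bound for sparse graphs

Let $a_1,\dots,a_p,y_1,\dots,y_q$ be 0/1-vectors. We may assume that no $a_i$ is zero. The graph has

- two *literals* $(k,0)$ and $(k,1)$ for each coordinate $k$;
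- a vertex $y_j$ for each $j$, adjacent to the literals $(k,y_{jk})$;
- a *test* $[i,k]$ whenever $a_{ik}=1$, adjacent to $(k,0)$ and to all $(l,1)$ with $l<k$ and $a_{il}=1$;
- a vertex $o$, adjacent to all $y_j$ and to $p$ new leaves;
- a vertex $o'$, adjacent to all $y_j$ and all literals.

All lengths and cost coefficients are 1, all weights and bounds are 3, and $B=p-1$. Take the target $L=6$. A vertex within distance 2 of the center costs nothing, one at distance 3 costs 1, and a more distant one costs more.

The literals, the tests and $o'$ have distance at least 3 from all $p$ leaves. The leaves and $o$ have distance at least 3 from all tests, of which there are at least $p$. So only a vertex $y_j$ can reach the target.

From $y_j$, every test has distance 2 or 3, and all other vertices are within distance 2. The test $[i,k]$ has distance 3 exactly if it shares no literal with $y_j$. This means that $k$ is the first coordinate in which both $a_i$ and $y_j$ are 1. Therefore $\beta_{y_j}(6)$ is the number of vectors $a_i$ not orthogonal to $y_j$. It is at most $B$ if and only if $y_j$ has an orthogonal partner. The graph has $O(ND^2)$ edges, and under OVH we may take $D=O(\log N)$.

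**Theorem 6.2.** *Under OVH, there is no $\varepsilon>0$ for which Up1Center can be solved in $O(m^{2-\varepsilon})$ time from adjacency lists. This holds even for unit lengths, unit cost coefficients, equal weights and $u_v=w_v$.*

## 7 Conclusion

For integer weight changes, trying every vertex or every edge has the optimal exponent under OVH, already on a path. Without any hypothesis, a subquadratic algorithm for paths would extend to all trees, and it exists exactly if the corresponding incidence problem has one. For continuous upgrading, the quadratic operation count of [6] drops to a near-linear expected count on trees, while OVH rules out a polynomial saving in time on sparse graphs.

Our downgrading construction uses many different cost coefficients and binding upper bounds. We do not know whether the bounds can be dispensed with. The best exponent for each fixed $C$ also remains open.
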